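\documentclass[11pt,a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cD}{\mathcal D}
\newcommand{\cA}{\mathcal A}
\newcommand{\cX}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\newcommand{\cd}{\mathrm{cd}}
\newcommand{\pw}{\mathrm{pw}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\begin{center}
\Large\bf On which notions of dimension can be consistently estimated
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A random sample is drawn from an atomless distribution $P$ with compact support $S\subset\R^d$, $d\ge2$. We determine all the quantities, invariant under smooth changes of coordinates, that can be consistently estimated from it in three basic models. If $S$ is standard and has a Minkowski dimension, an invariant of $S$ is estimable if and only if it is a continuous function of that dimension and of the number of connected components. If the correlation dimension exists, the estimable invariants of $P$ are its continuous functions. If the pointwise dimension exists almost everywhere, they are the continuous functions of its law. These results are geometric counterparts of the theorem of Ornstein and Weiss that entropy is the only finitely observable invariant of an ergodic process. They imply that the Hausdorff, packing and topological dimensions have no consistent estimator, even for connected supports with known Minkowski dimension and known standardness constants. They also show that lower dimensionality can be consistently tested exactly when $d$ is isolated among the dimension values allowed by the model.
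\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent observations from a distribution $P$ with unknown compact support $S\subset\R^d$. There are many definitions of the dimension of $S$ or of $P$, and only a few are used in statistics. Cholaquidis, Cuevas and Pateiro-L\'opez \cite{CCP} select three for their tractability, namely the Minkowski, correlation and pointwise dimensions, and prove consistency theorems for them. They treat these as substitutes for the Hausdorff dimension, which they regard as the reference notion but as ill suited to inference. Their main motivation is to decide whether the dimension of $S$ is smaller than $d$.

We show that this selection is forced. In the model where one of the three dimensions is defined, essentially no other invariant can be consistently estimated, by any method.

\medskip
\noindent\textit{The main results}

By an invariant we mean a quantity that does not change under diffeomorphisms. The usual fractal dimensions are invariants. So are the Betti numbers, and the answers to questions such as ``is $S$ a manifold?'' or ``has $P$ a density?''. For $d\geq 2$ and distributions without atoms, Theorems \ref{th:M}, \ref{th:cd} and \ref{th:pw} give the following complete lists.

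\begin{center}
\begin{tabular}{p{5.2cm}cp{5.6cm}}
\hline
Model & Invariants of & The estimable ones are the continuous functions of\\
\hline
$S$ is standard and has a Minkowski dimension & $S$ & that dimension and the number of connected components\\[2pt]
$P$ has a correlation dimension & $P$ & that dimension\\[2pt]
$P$ has a pointwise dimension almost everywhere & $P$ & the law of the pointwise dimension at $X_1$\\
\hline
\end{tabular}
\end{center}

The lists stay valid under arbitrary prior restrictions on the parameter in the last column. The first one also stays valid when the standardness constants are known. In that case the sample approaches $S$ at a known uniform rate, so the obstruction does not come from parts of the support that the sample fails to reach.

\medskip
\noindent\textit{Related work}

The estimators we use are due to K\'egl \cite{Kegl}, Grassberger and Procaccia \cite{GP} and the authors of \cite{CCP}. The law of the pointwise dimension was studied statistically by Cutler and Dawson \cite{CD}, and counting the components of a union of balls goes back at least to \cite{CFF}. The positive halves of our theorems are easy variants of results in these papers. Our contribution is the converse.

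Topological criteria for consistent estimation and testing were given by Le Cam and Schwartz \cite{LS} and by Dembo and Peres \cite{DP}. The negative results we know for dimension and related functionals concern guarantees that are uniform over a model: confidence bounds \cite{Donoho}, minimax risks \cite{KRW}, or finite-sample certificates that the support is a manifold \cite[Prop.~5]{Choi}. Such results are compatible with consistency, and do not tell the Minkowski dimension from the Hausdorff dimension.

The closest precedent is in ergodic theory. Ornstein and Weiss \cite{OW} proved that an isomorphism invariant which can be consistently estimated for all aperiodic ergodic finite-valued processes is a continuous function of entropy; see also Gutman and Hochman \cite{GH}. We borrow from them the form of the question and the idea of a diagonal construction that alternates between two objects. The main work here is geometric. We must deform an arbitrary set, or measure, so that it imitates another one, while keeping control of its dimension at every finer scale.

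Section \ref{sec:back} fixes the notation, and Section \ref{sec:dim} introduces the three models. Section \ref{sec:est} deals with the estimators. The characterization theorems are proved in Section \ref{sec:main} and applied in Section \ref{sec:cons}. Section \ref{sec:concl} contains some closing comments.

\section{Some background and notation}\label{sec:back}

\noindent\textit{Sets and covering numbers}

Throughout, $d\ge2$. The letters $C$ and $c$ denote positive constants that depend only on $d$ and may change from line to line. We write $B(x,r)$ for a closed ball, $B(S,r)=\{x:\dist(x,S)\le r\}$, $\mu$ for Lebesgue measure, $V(S,r)=\mu(B(S,r))$, and $\rho_H$ for the Hausdorff distance between non-empty compact sets. For $r>0$ the set $\{x:\dist(x,S)=r\}$ has no density points, so it is $\mu$-null. Hence $V(S,r)$ is continuous in $S$.

Let $N(S,r)$ be the least number of sets of diameter at most $r$ that cover $S$. It is monotone and subadditive in $S$, and $N(f(S),Lr)\le N(S,r)$ if $f$ is $L$-Lipschitz. We use freely that, for $t\ge1$,
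\[
N(B(S,tr),r)\le Ct^dN(S,r),\qquad N(S,r/t)\le Ct^dN(S,r),\qquad c\le\frac{V(S,r)}{r^dN(S,r)}\le C .
\]

The number of connected components of $S$ is $\beta(S)\in\{1,2,\dots,\infty\}$. This range carries the metric $|1/\beta-1/\beta'|$. A compact set has $\beta(S)\ge k$ if and only if it splits into $k$ disjoint non-empty compact sets. Thus $\beta$ is lower semicontinuous for $\rho_H$.

A set is \emph{perfect} if it has no isolated points. Supports of atomless distributions are perfect. As in \cite{CCP}, the support $S$ is \emph{standard} with respect to $P$ if there are $\delta,d',r_0>0$ with $P(B(x,r))\ge\delta r^{d'}$ for all $x\in S$ and $0<r<r_0$.

\medskip
\noindent\textit{Invariants and estimators}

We write $hP$ for the image of a measure $P$ under a map $h$.

\begin{definition}
Two compact sets $S,S'$ are \emph{equivalent} if $S'=h(S)$ for a $C^\infty$ diffeomorphism $h$ between open neighbourhoods of $S$ and $S'$. Two distributions $P,P'$ with supports $S,S'$ are equivalent if $P'=hP$ for such an $h$. An \emph{invariant} is a map into a separable metric space $\mathbb M$ that takes equal values on equivalent objects.
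\end{definition}

Such an $h$ is bi-Lipschitz on $S$, so every bi-Lipschitz invariant is an invariant in this sense. An \emph{estimator} is a sequence of Borel maps $T_n:(\R^d)^n\to\mathbb M$, evaluated at the sample.

\section{Three notions of dimension}\label{sec:dim}

\noindent\textit{Minkowski dimension}

This is
\[
\dim(S)=\lim_{r\to0}\frac{\log N(S,r)}{\log(1/r)}=d-\lim_{r\to0}\frac{\log V(S,r)}{\log r}.
\]
Let $\cK$ be the class of non-empty perfect compact sets for which the limit exists. Put $\theta(S)=(\dim(S),\beta(S))$.

\medskip
\noindent\textit{Correlation dimension}

With $p(r)=\mathbb P(\|X_1-X_2\|<r)$, this is $\dim_\cd(P)=\lim_{r\to0}\log p(r)/\log r$. Let $\mathcal P_\cd$ be the class of atomless, compactly supported distributions for which the limit exists.

Let $\cD_n$ be the partition of $\R^d$ into half-open dyadic cubes of side $2^{-n}$. For a finite measure $\nu$ put $q_n(\nu)=\sum_{D\in\cD_n}\nu(D)^2$. Using $2ab\le a^2+b^2$ for the second inequality, we have
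\begin{equation}\label{eq:q}
\begin{gathered}
q_n(\nu)\le\nu\otimes\nu\{\|x-y\|<\sqrt d\,2^{-n}\},\\
\nu\otimes\nu\{\|x-y\|\le t2^{-n}\}\le Ct^dq_n(\nu)\qquad(t\ge1).
\end{gathered}
\end{equation}
So $\dim_\cd(P)$ can equally be defined as the limit of $\bar\ell_n(P)=-n^{-1}\log_2q_n(P)$.

\medskip
\noindent\textit{Pointwise dimension}

This is $\dim_\pw(P,x)=\lim_{r\to0}\log P(B(x,r))/\log r$. Let $\mathcal P_\pw$ be the class of atomless, compactly supported distributions for which the limit exists $P$-a.e., and let $\Lambda(P)$ be the law of $\dim_\pw(P,X_1)$. We metrize weak convergence of laws on $\R$ by $\rho_W(\Lambda,\Lambda')=\inf\E(1\wedge|\xi-\xi'|)$, the infimum being over couplings $(\xi,\xi')$ of $\Lambda$ and $\Lambda'$.

Let $D_n(x)$ be the cube of $\cD_n$ that contains $x$, and $3D_n(x)$ the concentric cube of triple side. The sets
\[
\{x:P(3D_n(x))>n^2P(D_n(x))\}\quad\text{and}\quad\{x:P(D_n(x))<2^{-nd}n^{-2}\}
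\]
have probability $O(n^{-2})$. By the Borel--Cantelli lemma, outside a $P$-null set $\dim_\pw(P,x)$ can equally be defined as the limit of $\ell_n(P,x)=-n^{-1}\log_2P(D_n(x))$, and it is at most $d$.

The parameters $\theta$, $\dim_\cd$ and $\Lambda$ are invariants, and the three classes are closed under equivalence.

\section{The estimators}\label{sec:est}

Let $\aleph_n=\{X_1,\dots,X_n\}$, let $\mathbb P_n$ be the empirical measure, and let $\hat p_n(r)$ be the proportion of pairs $i<j$ with $\|X_i-X_j\|<r$. Define
\[
\hat\theta_n=\Big(d-\frac{\log V(\aleph_n,r_n)}{\log r_n},\ \beta(B(\aleph_n,r_n))\Big),\qquad
\widehat{\dim}_\cd=\frac{\log\hat p_n(r_n)}{\log r_n},
\]
with $\widehat\dim_\cd=d$ if $\hat p_n(r_n)=0$. Let $\hat\Lambda_n$ be the empirical law of the $n$ values $\widehat\dim_\pw(X_i)$, where $\widehat\dim_\pw(x)=\log\mathbb P_n(B(x,r_n))/\log r_n$. We need a version of the consistency results of \cite{CCP} in which $r_n$ involves no unknown quantity.

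\begin{proposition}\label{pr:est}
(a) If $S\in\cK$ is standard with respect to $P$ and $r_n=1/\log n$, then $\hat\theta_n\to\theta(S)$ a.s.

(b) Let $r_n=n^{-1/(3d)}$. Then $\widehat\dim_\cd\to\dim_\cd(P)$ a.s.\ for $P\in\mathcal P_\cd$, and $\hat\Lambda_n\to\Lambda(P)$ a.s.\ for $P\in\mathcal P_\pw$.
\end{proposition}

\begin{proof}
(a) Cover $S$ by $O(r_n^{-d})$ balls of radius $r_n/4$ centred on $S$. The probability that one of them misses $\aleph_n$ is $O(r_n^{-d})\exp(-n\delta(r_n/4)^{d'})$, which is summable. So, a.s.\ for large $n$,
\[
B(S,r_n/2)\subset B(\aleph_n,r_n)\subset B(S,r_n).
\]
This settles the first coordinate. Every component of $B(\aleph_n,r_n)$ contains a sample point, and hence a component of $S$. Thus $\beta(B(\aleph_n,r_n))\le\beta(S)$, and lower semicontinuity settles the second coordinate.

(b) By \eqref{eq:q} and the Cauchy--Schwarz inequality, $n^{1/3}p(r_n)$ is bounded away from zero. Hoeffding's inequality for U-statistics \cite{Hoeffding} gives
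\[
\mathbb P(|\hat p_n(r_n)-p(r_n)|>n^{-2/5})\le2\exp(-2\lfloor n/2\rfloor n^{-4/5}).
\]
Hence $\hat p_n(r_n)/p(r_n)\to1$ a.s., which proves the first claim.

By the Vapnik--Chervonenkis inequality \cite{VC}, a.s.\ for large $n$ we have $|\mathbb P_n(B)-P(B)|\le n^{-2/5}$ for all balls $B$. Given $\eta>0$, Egorov's theorem provides a set $G$ with $P(G)>1-\eta$ on which $\log P(B(x,r_n))/\log r_n$ converges uniformly to $\dim_\pw(P,x)\le d$. For large $n$, $P(B(x,r_n))\ge n^{-11/30}$ on $G$. So $\widehat\dim_\pw\to\dim_\pw(P,\cdot)$ uniformly on $G$, a.s. The strong law of large numbers gives $\limsup_n\rho_W(\hat\Lambda_n,\Lambda(P))\le\eta$ a.s.
\end{proof}

\begin{remark}\label{rem:plug}
Suppose the parameter is known to lie in a set $E$, and $\varphi:E\to\mathbb M$ is continuous. Fix a dense sequence in $E$. Replace the estimate $\hat\vartheta_n$ of the parameter by the first term of that sequence within distance $\dist(\hat\vartheta_n,E)+1/n$ of it, and apply $\varphi$. This gives an a.s.\ consistent estimator of the value of $\varphi$ at the true parameter.
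\end{remark}

\section{Characterization results}\label{sec:main}

\subsection{Two general lemmas}

An estimator is only assumed to be measurable. The first lemma uses invariance to make it continuous.

\begin{lemma}\label{lem:smooth}
There is a random $C^\infty$ diffeomorphism $H$ of $\R^d$, with $H-\mathrm{id}$ bounded by $1/2$ and $1/2$-Lipschitz, that has the following property. For every estimator $T_n$ and every continuous $u:\mathbb M\to[0,1]$, the functions
\[
f_n(P)=\E\int u(T_n)\,d(HP)^{\otimes n}
\]
are weakly continuous at every atomless $P$. Moreover, if $T_n\to t$ in probability under $HP$ for every realization of $H$, then $f_n(P)\to u(t)$.
\end{lemma}

\begin{proof}
Enumerate the balls with rational centre and radius. Let $\phi_j$ be a smooth function that equals $1$ on the $j$-th ball and vanishes outside its double. Put
\[
H(x)=x+\sum_{j\ge1}a_j\phi_j(x)\xi_j,
\]
where the $\xi_j$ are independent and uniform on $B(0,1)$. We take $a_j>0$ so small that the series converges with all derivatives and the two stated bounds hold. Then $H$ is a diffeomorphism.

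We have $f_n(P)=\int g_n\,dP^{\otimes n}$, where $g_n(x_1,\dots,x_n)=\E\,u(T_n(Hx_1,\dots,Hx_n))$. Suppose the $x_i$ are distinct. Choose $j_1,\dots,j_n$ so that $\phi_{j_i}$ equals $1$ near $x_i$ and $0$ near the other points. Condition on the remaining $\xi_j$. For $(y_i)$ near $(x_i)$, the vector $(Hy_i)_{i\le n}$ is then a translate of $(a_{j_i}\xi_{j_i})_{i\le n}$ by an amount continuous in $(y_i)$. The latter vector has a density, and translation is continuous in $L^1$. By dominated convergence, $g_n$ is continuous at $(x_i)$.

For atomless $P$, the bounded function $g_n$ is therefore continuous $P^{\otimes n}$-a.e., which gives the continuity of $f_n$ at $P$. The last claim follows by dominated convergence.
\end{proof}

The second lemma is the diagonal argument. In the applications, $\Delta_{m,n}$ measures how far an object is from having the prescribed dimension between the scales $2^{-m}$ and $2^{-n}$.

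\begin{lemma}\label{lem:alt}
Let $\cA_0,\cA_1,\dots$ be non-empty subsets of a completely metrizable space $\cX$. Let $f_n:\cX\to[0,1]$ be continuous, with $f_n\to0$ on $\cA_k$ for even $k$ and $f_n\to1$ on $\cA_k$ for odd $k$. For $m<n$, let $\Delta_{m,n}:\cX\to[0,\infty)$ be upper semicontinuous at the points of $\bigcup_k\cA_k$. Assume that for each $k\ge1$ and $x\in\cA_{k-1}$,
\begin{equation}\label{eq:star}
x\in\overline{\{y\in\cA_k:\ \sup\nolimits_{n>m}\Delta_{m,n}(y)<2^{-k}\}}\qquad\text{for all large }m.
\end{equation}
Then there are $x\in\cX$ and $m_1<m_2<\cdots$ such that $\Delta_{m_k,m_{k+1}}(x)<2^{-k}$ for all $k$, and $f_n(x)$ does not converge.
\end{lemma}

\begin{proof}
Fix a complete metric. Take $x_0\in\cA_0$, $O_0=\cX$, $n_0=0$, and an $m_1$ for which \eqref{eq:star} holds at $x_0$. Suppose we have an open set $O_{k-1}$, a point $x_{k-1}\in\cA_{k-1}\cap O_{k-1}$, and an $m_k$ for which \eqref{eq:star} holds at $x_{k-1}$.

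Choose $x_k\in\cA_k\cap O_{k-1}$ with $\sup_n\Delta_{m_k,n}(x_k)<2^{-k}$. Then choose $m_{k+1}>m_k$ for which \eqref{eq:star} holds at $x_k$, with $k+1$ in place of $k$. Choose $n_k>n_{k-1}$ with $f_{n_k}(x_k)<1/3$ if $k$ is even, and $f_{n_k}(x_k)>2/3$ if $k$ is odd. This inequality and $\Delta_{m_k,m_{k+1}}<2^{-k}$ persist on an open ball $O_k$ about $x_k$, of radius less than $2^{-k}$, whose closure lies in $O_{k-1}$. The point common to all the $O_k$ has the required properties.
\end{proof}

\subsection{Invariants of the support}

We first attach to every set a standard distribution that depends continuously on it. Let $\cX_0$ be the space of non-empty perfect compact subsets of the open unit ball, with the topology of $\rho_H$.

\begin{lemma}\label{lem:PS}
There is a weakly continuous map $S\mapsto P_S$ on $\cX_0$ such that $P_S$ is atomless, has support $S$, and satisfies $P_S(B(x,r))\ge(r/18)^d$ for $x\in S$ and $0<r\le1$.
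\end{lemma}

\begin{proof}
Let $Z_0$ be uniform on $B(0,2)$, and put $t_j=2^{-j}\dist(Z_0,S)$. If $Z_0\in S$, let $X=Z_0$. Otherwise draw successively $Z_{j+1}$ uniformly on $B(S,t_{j+1})\cap B(Z_j,4t_j)$, and let $X=\lim Z_j\in S$. The set just written contains $B(x,t_{j+1})$ for every $x\in S$ with $\|x-Z_j\|\le3t_j$. Such points $x$ exist, and each such ball receives $Z_{j+1}$ with conditional probability at least $8^{-d}$. Also $\|X-Z_j\|\le8t_j$. Let $P_S$ be the law of $X$.

If $x\in S$ and $\|Z_0-x\|\le r/9$, then $\|X-x\|\le r$. This gives the lower bound and identifies the support.

Let $S_k\to S$, and condition on $Z_0$. If $Z_0\notin S$, the joint density of $(Z_1,\dots,Z_j)$ for $S_k$ converges a.e.\ to that for $S$, because positive level sets of distance functions are null. By Scheff\'e's lemma and $\|X-Z_j\|\le8t_j$, the conditional laws of $X$ converge weakly. If $Z_0\in S$, the same follows from $\|X-Z_0\|\le8\dist(Z_0,S_k)$. Hence $P_{S_k}\to P_S$.

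Finally fix $x\in S$ and condition on $Z_0\notin S$. Since $S$ is perfect, for infinitely many $j$ there is $x'\in S$ with $t_j/2<\|x'-x\|\le t_j$. For such a $j$, put $x''=x'$ if $\|Z_j-x\|\le2t_j$, and otherwise let $x''$ be a point of $S$ nearest to $Z_j$. In both cases $\|x''-Z_j\|\le3t_j$ and $\|x''-x\|>t_j/2$. With conditional probability at least $8^{-5d}$ we get $Z_{j+5}\in B(x'',t_{j+5})$. Then $\|Z_{j+5}-x\|>8t_{j+5}$, which forces $X\ne x$. Using infinitely many such $j$, at least five apart, we get $X\neq x$ a.s. As $Z_0$ has no atoms, neither has $P_S$.
\end{proof}

The next lemma embeds a dumbbell whose thin neck runs along a given continuum (a connected compact set). The size of its two ends does not depend on the precision $w$.

\begin{lemma}\label{lem:tube}
Let $A$ be a continuum and $0<\lambda\le\zeta/100$. For all small $w$ with $\zeta/(2w)\in\mathbb N$ there are a smooth unit-speed arc $\gamma:[-\lambda,L+\lambda]\to B(A,\zeta/2)$ and a smooth map $\Gamma:\R\times\R^{d-1}\to\R^d$, with $\|\Gamma(\tau,y)-\gamma(\tau)\|=\|y\|$, such that the following hold.

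(a) $\zeta/2\le L\le CwN(A,w)+\zeta$ and $A\subset B(\gamma[0,L],Cw)$. The arc lies within $Cw$ of the union of $A$ and four segments of length $\zeta/4$.

(b) $\Gamma$ is an isometry on each of $[-\lambda,0]\times\{\|y\|\le\lambda\}$ and $[L,L+\lambda]\times\{\|y\|\le\lambda\}$, and is $2$-Lipschitz on $[0,L]\times\{\|y\|\le cw\}$. On the union $W$ of these three cylinders its derivative is invertible, and
\begin{equation}\label{eq:inj}
\|\Gamma(v)-\Gamma(v')\|\ge c\min(\|v-v'\|,w).
\end{equation}
\end{lemma}

\begin{proof}
Take the closed cubes of the grid of mesh $w$ that meet $A$. There are at most $CN(A,w)$ of them. They are connected through common faces, because $A$ is connected and the cubes containing any one point are so connected.

In one cube, identify the centres of the $2^d$ half-size subcubes with $\{0,1\}^d$. Starting at $0$, flip the coordinates $1,\dots,d,1,\dots,d$ in turn. This gives a cycle with $2d$ edges. To the face $\{x_i=b\}$ attach the edge that follows the flip of coordinate $i$ to the value $b$. This edge runs next to that face, and different faces get different edges. Copy the cycle to the other cubes by reflections in the faces.

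For adjacent cubes, the edges attached to the common face are opposite sides of a square of side $w/2$. Replacing them by the other two sides merges two cycles into one. Do this along a spanning tree of the family of cubes; in the plane this is the familiar tour around a spanning tree. We obtain a simple cycle in a cubic lattice of mesh $w/2$. It visits every cube and has length at most $CwN(A,w)$.

A vertex of the cycle with largest first coordinate lies on an edge $[v,v+(w/2)e_i]$ of the cycle with $i\ne1$. Delete this edge. Prolong both loose ends by $\zeta/4$ in the direction $e_1$, and then by $\zeta/4$ away from each other, in the directions $\mp e_i$. The result is a self-avoiding lattice path. Round its corners within distance $w/8$ of the vertices, using rescaled copies of one fixed smooth curve. This defines $\gamma$, and (a) holds. Up to scale there are finitely many local configurations, so
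\[
\|\gamma''\|\le C/w,\qquad\|\gamma(\tau)-\gamma(\tau')\|\ge c\min(|\tau-\tau'|,w).
\]

Let $u_2,\dots,u_d$ be an orthonormal frame normal to $\gamma$, with each $u_i'$ parallel to $\gamma'$. Put $\Gamma(\tau,y)=\gamma(\tau)+\sum_iy_iu_i(\tau)$, continued affinely beyond the ends of the arc. Over each straight part of $\gamma$ this is an isometry. Choose a small $c_1$ and then a much smaller $c_0$, both depending only on $d$. On a cylinder $|\tau-\tau_0|\le c_1w$, $\|y\|\le c_0w$, the derivative of $\Gamma$ is within $1/2$ of a fixed orthogonal matrix. Two points with $\|y\|,\|y'\|\le c_0w$ and $|\tau-\tau'|\ge c_1w$ have images at distance at least $(cc_1-2c_0)w$. This proves (b) on $\{\|y\|\le c_0w\}$. The image of each end cylinder is at distance at least $\lambda$ from the image of the part of $W$ that does not lie over the same straight segment. This completes the proof of \eqref{eq:inj}.
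\end{proof}

We now make a set $K$ imitate a set $A$. A part of $K$ is used to trace $A$, and the rest must keep the covering numbers large at finer scales. The difficulty is that different parts of $K$ may account for its dimension at different scales. We therefore prepare many candidates and select one by counting.

\begin{lemma}\label{lem:core}
Let $a<b$ and $0<\eps\le1$. Let $A$ be a perfect compact set with $r^{-a}\le N(A,r)\le r^{-b}$ for $r\le\eps$. Let $K\in\cK$ satisfy $a<\dim(K)<b$, and either $\beta(K)=\infty$ or $\beta(K)=\beta(A)$. Then for every $\zeta>0$ there is a set $K'$ equivalent to $K$ with $\rho_H(A,K')\le\zeta$ and
\[
cr^{-a}\le N(K',r)\le Cr^{-b}\qquad(0<r\le\eps).
\]
\end{lemma}

\begin{proof}
We may decrease $\zeta$, so assume $\zeta\le\eps$. We may also replace $K$ by an equivalent set. Having done so once, we will construct, for arbitrarily small $w$ and $M=\lceil\log^2(1/w)\rceil$, disjoint sets $G_1,\dots,G_M\subset K$ and sets $K_1,\dots,K_M$ equivalent to $K$ such that
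\begin{enumerate}
\item[(i)] $A\subset B(K_i,Cw)$ and $K_i\subset B(A,\zeta)$;
\item[(ii)] $N(K_i,r)\le Cr^{-b}$ for $r\le\zeta$;
\item[(iii)] $N(K,r)\le w^{-p}N(K_i,r)$ for all $r$;
\item[(iv)] $N(K\setminus G_i,r)\le M^pN(K_i,r)$ for all $r$.
\end{enumerate}
Here $p$ does not depend on $w$ or $i$.

\emph{Step 1: these properties suffice.} For small $w$, (i) and (ii) give the bound on $\rho_H$ and the upper bound for all $r\le\eps$. Also, (i) gives the lower bound for $w\le r\le\eps$. Fix $a'\in(a,\dim(K))$, and take $w$ so small that $N(K,r)\ge r^{-a'}$ for $r\le w$. Then (iii) gives the lower bound when $r\leq w$ and $r^{a'-a}\le w^p$.

There remain $O(\log(1/w))$ dyadic radii $r<w$, which is fewer than $M$. If $i\ne j$, the sets $K\setminus G_i$ and $K\setminus G_j$ cover $K$. So for each radius at most one index $i$ has $N(K\setminus G_i,r)<N(K,r)/2$. Choose $i$ for which this happens at none of the remaining radii. At these radii (iv) gives, for small $w$,
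\[
N(K_i,r)\ge r^{-a'}/(2M^p)\ge r^{-a}.
\]
Passing from dyadic radii to all radii costs a constant factor. We take $K'=K_i$.

\emph{Step 2: the construction when $\beta(K)=\infty$.} After shrinking and translating $K$, we have $\diam K\le1/4$, $K\subset B(A,\zeta)\setminus A$, and $N(K,r)\le r^{-b}$ for all $r\le1$. Let $\{x_1,\dots,x_m\}$ be a maximal subset of $A$ with mutual distances greater than $w$. Then $m\le N(A,w)\le w^{-b}$.

Split $K$ into $Mm$ disjoint non-empty compact pieces, and group them into sets $G_1,\dots,G_M$ of $m$ pieces each. To obtain $K_i$, leave $K\setminus G_i$ fixed, and apply to the $j$-th piece of $G_i$ a homothety of ratio $w$ that takes one of its points to $x_j$. For small $w$ the images are disjoint from each other and from $K$, so $K_i$ is equivalent to $K$.

Properties (i) and (iv) are clear. For $w\le r\le\zeta$ we have $N(K_i,r)\le N(K,r)+CN(A,r)$. For $r<w$ we have $N(K_i,r)\le N(K,r)+mN(K,r/w)\le2r^{-b}$. This proves (ii). Property (iii) follows from $N(K,r)\le(m+1)N(K_i,wr)\le Cw^{-b-d}N(K_i,r)$.

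\emph{Step 3: the construction when $\beta(K)=\beta(A)=\beta<\infty$.} Denote the components by $A^l$ and $K^l$, $l\le\beta$. None is a point, so $b>\dim(K)\ge1$. Decrease $\zeta$ until the $A^l$ are more than $2\zeta$ apart and $\beta\le\zeta^{-b}$. Apply a separate similarity to each $K^l$, keeping them disjoint, so that each has diameter $\lambda\le\zeta/100$. For small $\lambda$, which we now fix,
\begin{equation}\label{eq:ends}
N(K^l,r)\le r^{-b}/\beta\qquad(r\le\zeta).
\end{equation}
For each $l$ use orthonormal coordinates $(t,y)$ whose first axis joins two points of $K^l$ at distance $\lambda$. Then $K^l\subset[0,\lambda]\times\{\|y\|\le\lambda\}$, and $K^l$ projects onto $[0,\lambda]$. Let $I_i=((i-1)\lambda/M,\,i\lambda/M)$, and let $G_i$ be the union over $l$ of the parts of $K^l$ with $t\in I_i$.

Fix $b'\in(\dim(K),b)$ and $p_0>2+bb'/(b-b')$, and put $\kappa=w^{p_0}$. Given $i$ and $l$, take $\gamma,\Gamma,L,W$ from Lemma \ref{lem:tube} for $A^l$. For small $w$ the lengths of these $\beta$ arcs add up to at most $Cw^{1-b}$. Let $[t_0,t_1]$ be the middle third of $I_i$. For small $w$ we can choose smooth functions $\chi,\psi$ on $\R$ with
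\begin{gather*}
\chi(t)=t-t_0\ \ (t\le t_0),\qquad\chi(t)=L+t-t_1\ \ (t\ge t_1),\qquad1\le\chi'\le w^{-b},\\
\psi=\kappa\text{ on }[t_0,t_1],\qquad\psi=1/M\text{ outside }I_i,\qquad\kappa\le\psi\le1/M,\qquad|\psi'|\le6/\lambda .
\end{gather*}
The diffeomorphism $g(t,y)=(\chi(t),\psi(t)y)$ maps $K^l$ into $W$. Define $h=\Gamma\circ g$ near $K^l$. The images $h(K^l)\subset B(A^l,\zeta)$ are disjoint. Thus $h$ is injective on the compact set $K$ and has invertible derivative there, so it is a diffeomorphism on a neighbourhood of $K$. Put $K_i=h(K)$.

Since $K^l$ projects onto $[0,\lambda]$, each point of $\gamma[0,L]$ is within $\kappa$ of $K_i$. This proves (i). By \eqref{eq:inj} and the bounds on $\chi,\psi,L$, the Lipschitz constant of $h^{-1}$ on $h(K^l)$ is at most a fixed power of $1/w$. This proves (iii). On either side of $I_i$, the map $h$ is $(t,y)\mapsto(t,y/M)$ followed by an isometry. So $N(K\setminus G_i,r)\le C\beta M^dN(K_i,r)$, which proves (iv).

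It remains to prove (ii). On each of the two ends of $K^l$, given by $t\le t_0$ and $t\ge t_1$, the map $h$ is $C$-Lipschitz. By \eqref{eq:ends}, all the ends together contribute at most $Cr^{-b}$.

The images of the middle parts lie within $\kappa$ of the union of the arcs. For $w\le r\le\zeta$ this union has covering number at most $CN(A,r)+C\beta\zeta/r$, and for $r<w$ at most $Cw^{1-b}/r$. Both are at most $Cr^{-b}$, because $b>1$ and $\beta\le\zeta^{-b}$. This settles $r\ge\kappa$. For $r<\kappa$ we use that $h$ is $Cw^{-b}$-Lipschitz on each middle part. With a constant $C'$ independent of $w$ and $r$, their contribution is at most
\[
C'(rw^b)^{-b'}\le C'w^{-bb'}\kappa^{b-b'}r^{-b}.
\]
By the choice of $p_0$, this is at most $r^{-b}$ for small $w$.
\end{proof}

We also need to let the number of components of $K$ be finite but large.

\begin{proposition}\label{pr:sets}
Let $s\in[0,d]$, $0<\eta<1$, and let $A\in\cK$ satisfy $|\dim(A)-s|<\eta$. There is $\eps>0$ such that, for every $\zeta>0$, there is an integer $m_0$ with the following property. If $K\in\cK$, $|\dim(K)-s|<\eta$, and either $\beta(K)=\beta(A)$ or $\beta(K)\ge m_0$, then $K$ is equivalent to a set $K'$ with
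\[
\rho_H(A,K')\le\zeta,\qquad r^{-s+3\eta}\le N(K',r)\le r^{-s-3\eta}\quad(0<r\le\eps).
\]
\end{proposition}

\begin{proof}
Choose $\eps<1/3$ so that, for $r\le\eps$, we have $r^{-s+\eta}\le N(A,r)\le r^{-s-\eta}$ and $r^{-\eta}\ge C_1\log(1/r)$. Here $C_1$ is a large constant depending only on $d$. Assume $\zeta\le\eps$, and choose $j_0$ with $\sqrt d\,2^{-j_0}\le\zeta/4$. Let $m_0$ be the number of closed dyadic cubes of side $2^{-j_0}$ that meet $A$. If $\beta(K)$ equals $\beta(A)$ or $\infty$, apply Lemma \ref{lem:core} with $a=s-2\eta$ and $b=s+2\eta$.

Suppose $m_0\le\beta(K)<\infty$. Then $s+\eta>\dim(K)\ge1$. Add to $A$ the one-dimensional edges of all closed dyadic cubes of side at most $2^{-j_0}$ that meet $A$. The resulting set is compact and lies in $B(A,\zeta/4)$. It has at most $m_0$ components, since each cube shares a vertex with its parent and each point of $A$ is the limit of a nested sequence of these cubes. Take a segment of length at most $1$ in $B(A,\zeta/2)\setminus B(A,\zeta/4)$. Add disjoint subsegments of it until there are exactly $\beta(K)$ components, and call the result $A'$. For $r\le\eps$,
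\begin{align*}
N(A,r)\le N(A',r)&\le CN(A,r)+C\sum_{j\ge j_0,\ 2^{-j}\ge r}N(A,2^{-j})\frac{2^{-j}}r+\frac Cr\\
&\le Cr^{-s-\eta}\log(1/r)\le r^{-s-2\eta}.
\end{align*}
Now apply Lemma \ref{lem:core} to $A'$, with the same $a,b$ and with $\zeta/2$.
\end{proof}

\begin{theorem}\label{th:M}
Let $E\subset\theta(\cK)$, and let $T$ be an invariant on $\cK_E=\{S\in\cK:\theta(S)\in E\}$. The following are equivalent.

(a) $T(S)=\varphi(\dim(S),\beta(S))$ for a continuous $\varphi:E\to\mathbb M$.

(b) Some estimator converges a.s.\ to $T(S)$ whenever the support $S$ belongs to $\cK_E$ and is standard with respect to $P$, whatever the constants.

(c) Some estimator converges in probability to $T(S)$ whenever $P$ is atomless, its support $S$ belongs to $\cK_E$ and lies in $B(0,2)$, and $P(B(x,r))\ge(r/27)^d$ for all $x\in S$ and $0<r\le1$.
\end{theorem}

\begin{proof}
Proposition \ref{pr:est} and Remark \ref{rem:plug} show that (a) implies (b). Clearly (b) implies (c).

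Assume (c). It suffices to prove that $\theta(K_j)\to\theta(A)$ implies $T(K_j)\to T(A)$, for sets in $\cK_E$. Indeed, constant sequences then show that $T$ is a function of $\theta$, and general sequences show that this function is continuous.

Suppose instead that $\theta(K_j)\to\theta(A)=(s,\beta_0)$, while $\dist(T(K_j),T(A))\ge\eps_0>0$ for all $j$. If $\beta_0<\infty$, we may assume $\beta(K_j)=\beta_0$ for all $j$. Let
\[
\cX=\{S\in\cX_0:\beta(S)\le\beta_0\}.
\]
In the complete space of non-empty compact sets, being perfect is a $G_\delta$ condition \cite[Section 4.F]{Kechris}, lying in the open unit ball is an open condition, and $\beta\le\beta_0$ is a closed one. So $\cX$ is completely metrizable.

Apply Lemma \ref{lem:smooth} with $u(t)=1\wedge(\dist(t,T(A))/\eps_0)$. By Lemma \ref{lem:PS}, the functions $S\mapsto f_n(P_S)$ are continuous on $\cX$. If $S\in\cX\cap\cK_E$, every $HP_S$ satisfies the conditions in (c), and its support is equivalent to $S$. Therefore
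\begin{equation}\label{eq:conv}
f_n(P_S)\to u(T(S))\qquad(S\in\cX\cap\cK_E).
\end{equation}

Define the upper semicontinuous functions
\[
\Delta_{m,n}(S)=\max_{m\le i\le n}\Big|d+\frac{\log_2V(S,2^{-i})}i-s\Big|+\frac1{\beta(S)}-\frac1{\beta_0},
\]
and put $\eta_k=2^{-k}/5$. For even $k$, let $\cA_k$ consist of the sets in $\cX$ equivalent to $A$. For odd $k$, let it consist of the sets in $\cX$ equivalent to some $K_j$ with $|\dim(K_j)-s|<\eta_{k+1}$ and $1/\beta(K_j)-1/\beta_0<\eta_{k+1}$. The limit in \eqref{eq:conv} is $0$ in the first case and $1$ in the second.

We check \eqref{eq:star}. All sets in $\cA_{k-1}\cup\cA_k$ have dimension within $\eta_k$ of $s$. If $\beta_0<\infty$, they all have $\beta_0$ components. If $\beta_0=\infty$, then for every $m_0$ the class $\cA_k$ contains a set with at least $m_0$ components. So Proposition \ref{pr:sets} approximates any $S\in\cA_{k-1}$, as closely as we wish, by sets $K'\in\cA_k$ with
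\[
\sup_n\Delta_{m,n}(K')\le3\eta_k+C/m+\eta_k\qquad\text{whenever }2^{-m}\le\eps .
\]
As $\eps$ does not depend on the precision of the approximation, \eqref{eq:star} follows.

Lemma \ref{lem:alt} yields $S\in\cX$ for which $f_n(P_S)$ does not converge and $\Delta_{m_k,m_{k+1}}(S)<2^{-k}$ for all $k$. These inequalities show that $\dim(S)$ exists and that $\theta(S)=(s,\beta_0)\in E$. This contradicts \eqref{eq:conv}.
\end{proof}

\subsection{Invariants of the distribution}

Let $U=(0,1)^d$. Call a distribution \emph{admissible} if it is atomless, has compact support in $U$, and gives no mass to the boundaries of dyadic cubes. Every atomless, compactly supported distribution becomes admissible after a homothety and almost any small translation. The mass of each dyadic cube is weakly continuous at admissible distributions.

Let $\cD_j^0$ be the family of cubes of $\cD_j$ contained in $[0,1)^d$. For $D\in\cD_j^0$, let $\sigma_D$ be the homothety that maps $[0,1)^d$ onto $D$. A diffeomorphism cannot send overlapping parts of a measure to different places. The next lemma shows that it can do so approximately, with little effect on the masses of small cubes.

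\begin{lemma}\label{lem:split}
Let $Q$ be admissible, let $Q=\sum_{D\in\cD_j^0}Q_D$ with non-negative measures $Q_D$, and let $R=\sum_D\sigma_DQ_D$, which is admissible. There are diffeomorphisms $h_k$ of $\R^d$, Borel sets $F_k$ with $Q(F_k)\to1$, and a constant $J$ with the following properties. The distributions $P_k=h_kQ$ are admissible and converge weakly to $R$. For all large $k$ and all $n\ge2$,
\begin{gather}
|\bar\ell_n(P_k)-\bar\ell_n(Q)|\le J\,\frac{\log_2n}n,\label{eq:s1}\\
Q\Big\{y\in F_k:\ |\ell_n(P_k,h_k(y))-\ell_n(Q,y)|>\frac{2\log_2n}n\Big\}\le\frac J{n^2}.\label{eq:s2}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Step 1: the maps.} Let $w=2^{-k}$ be so small that $\supp Q+[0,w]^d\subset U$. For $I\in\cD_k^0$, let $I^*$ be the closed concentric cube of half the side. For any assignment $I\mapsto D(I)\in\cD_j^0$, the cubes $\sigma_{D(I)}(I^*)$ are disjoint and lie in $U$.

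There is a diffeomorphism $\Phi$, equal to the identity outside a compact subset of $U$, that agrees with $\sigma_{D(I)}$ on each $I^*$. To see this, shrink the cubes $I^*$, move them to their new centres without collisions (which is possible because $d\ge2$), and expand them. The velocity field of this motion, cut off outside small neighbourhoods of the moving cubes, generates $\Phi$. Fix one $\Phi$ for each of the finitely many assignments. Let $L=L(k)\ge1$ bound the Lipschitz constants of all these maps and their inverses.

Let $t=t(k)<w/4$ be very small in terms of $w$ and $L$. Take a diffeomorphism of $\R$ that fixes $0$, commutes with translation by $w$, equals on $[t,w-t]$ the contraction of ratio $1/2$ about $w/2$, and has derivative in $[1/2,1/t]$. Let $g$ act by this map on each coordinate.

For $z\in[0,w)^d$, let $F$ be the set of $y\in\supp Q$ such that $y+z$ is at distance at least $t$ from the boundary of $D_k(y+z)$. Put $Q'=Q|_F$ and $Q''=Q-Q'$. If $z$ is uniformly distributed, each $y\in\supp Q$ lies outside $F$ with probability at most $2dt/w$. Since $Q''(D)^2\le Q(D)Q''(D)$, we get $\E\,q_n(Q'')\le(2dt/w)q_n(Q)$. By Markov's inequality and a union bound, for small $t$ we can fix $z$ with
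\begin{equation}\label{eq:margin}
q_n(Q'')\le t^{1/4}q_n(Q)\qquad(0\le n\le t^{-1/2}).
\end{equation}
Let $F_k=F$. The case $n=0$ gives $Q(F_k)\ge1-t^{1/8}\to1$.

Next choose the assignments so that, for each $D\in\cD_j^0$, the restriction of $Q$ to $\bigcup_{D(I)=D}(I-z)$ converges weakly to $Q_D$ as $k\to\infty$. To do this, fix $i$ and group the cubes $I$ according to the cube $G\in\cD_i^0$ that contains them. The total mass of the shifted cubes in this group tends to $Q(G)$. Their individual masses tend uniformly to zero, since $Q$ is atomless. So the group can be divided into subgroups whose masses tend to the numbers $Q_D(G)$. Now let $i$ tend to infinity slowly enough with $k$.

Put $h(y)=h_k(y)=\Phi(g(y+z))+z'$, where $\|z'\|\le w$ is chosen to make $hQ$ admissible. On $F\cap(I-z)$, the map $h$ is a homothety of ratio $2^{-j-1}$, and
\begin{equation}\label{eq:near}
\|h(y)-\sigma_{D(I)}(y)\|\le Cw .
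\end{equation}
Hence $P_k\to R$.

\emph{Step 2: the estimates.} Call a pair $(G,G')\in\cD_n\times\cD_n$ \emph{linked} if $F\cap G\cap h^{-1}(G')\ne\emptyset$. Each cube occurs in at most $J_0$ linked pairs in either position, where $J_0$ depends only on $d$ and $j$. For $n\le k$ this follows from \eqref{eq:near}, as there are only $2^{jd}$ maps $\sigma_D$. For $n>k$, each of the sets $F\cap G$ and $F\cap h^{-1}(G')$ meets a bounded number of the cubes $I-z$, the second by the case $n=k$. On the part of $F$ in each of these cubes, $h$ is a homothety of ratio $2^{-j-1}$, and the claim follows.

Put $m_{GG'}=Q(F\cap G\cap h^{-1}(G'))$. If one of $Q(G)$ and $P_k(G')$ exceeds $n^2$ times the other, then $m_{GG'}\le(Q(G)+P_k(G'))/n^2$. Summing over linked pairs gives \eqref{eq:s2} for any $J\ge2J_0$.

By the Cauchy--Schwarz inequality, both $q_n(Q')$ and $q_n(hQ')$ lie between $\sum m_{GG'}^2$ and $J_0\sum m_{GG'}^2$. Let $n\le t^{-1/2}$. By \eqref{eq:margin} and the triangle inequality for $q_n^{1/2}$, we have $q_n(Q')\ge q_n(Q)/4$. Since $h^{-1}$ is $2L$-Lipschitz, \eqref{eq:q} and \eqref{eq:margin} give
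\[
q_n(hQ'')\le CL^dt^{1/4}q_n(Q)\le q_n(Q)
\]
for small $t$. Here it matters that $L$ does not depend on $t$. Thus
\[
q_n(Q)/(4J_0)\le q_n(P_k)\le2(J_0+1)q_n(Q).
\]
Finally let $n>t^{-1/2}$, where we may assume $t^{-1/2}\ge2L$. Then $h$ and $h^{-1}$ are $n^3$-Lipschitz. By \eqref{eq:q}, $q_n(P_k)$ and $q_n(Q)$ differ by a factor of at most $Cn^{3d}$. This proves \eqref{eq:s1}.
\end{proof}

For $m<n\le\infty$ define
\[
\Omega_{m,n}(P)=\int1\wedge\sup_{i\in\mathbb N,\ m\le i\le n}|\ell_i(P,x)-\ell_m(P,x)|\,dP(x).
\]
We have $\Omega_{m,\infty}\le\Omega_{m,n}+\Omega_{n,\infty}$. For finite $n$, the quantities $\Omega_{m,n}(P)$, $\bar\ell_n(P)$ and the law $\Lambda_n(P)$ of $\ell_n(P,X_1)$ are continuous functions of the masses of finitely many dyadic cubes, when $P$ ranges over the distributions on $[0,1]^d$. They are therefore weakly continuous at admissible $P$.

\begin{proposition}\label{pr:meas}
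Let $P,Q$ be admissible and $\eta>0$.

(a) Suppose $P,Q\in\mathcal P_\cd$, $|\dim_\cd(P)-s|<\eta$ and $|\dim_\cd(Q)-s|<\eta$. Then, for every large $m$, $P$ is a weak limit of admissible $P'$ equivalent to $Q$ with $\sup_{n\ge m}|\bar\ell_n(P')-s|\le3\eta$.

(b) Suppose $P,Q\in\mathcal P_\pw$ and $\rho_W(\Lambda(P),\Lambda(Q))<2\eta$. Then, for every large $m$, $P$ is a weak limit of admissible $P'$ equivalent to $Q$ with $\Omega_{m,\infty}(P')<12\eta$.
\end{proposition}

\begin{proof}
Let $(X,Y)$ be a coupling of $P$ and $Q$, with joint law $\pi$. Let $R_j$ be the law of $Z_j=\sigma_{D_j(X)}(Y)$. It has the form required in Lemma \ref{lem:split}, with $Q_D=\pi(D\times\cdot\,)$. Moreover
\begin{equation}\label{eq:R}
R_j(D_n(Z_j))=\begin{cases}P(D_n(X)),&n\le j,\\ \pi(D_j(X)\times D_{n-j}(Y)),&n>j.\end{cases}
\end{equation}
Since $R_j$ and $P$ agree on $\cD_j$, we have $R_j\to P$. It suffices to show that, for each large $j$, the distributions $P_k\to R_j$ given by Lemma \ref{lem:split} satisfy the required bound for all large $k$.

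(a) Take $\pi=P\otimes Q$, and any $m$ such that $|\bar\ell_n(P)-s|<\eta$ for $n\ge m$. For $n\le j$ we have $\bar\ell_n(R_j)=\bar\ell_n(P)$, and for $n>j$
\[
n\bar\ell_n(R_j)=j\bar\ell_j(P)+(n-j)\bar\ell_{n-j}(Q).
\]
The sequence $i|\bar\ell_i(Q)-s|-i\eta$ is bounded above. So $\sup_{n\ge m}|\bar\ell_n(R_j)-s|\le2\eta$ for large $j$. Fix such a $j$. By \eqref{eq:s1} there is $n_0$, independent of $k$, such that $|\bar\ell_n(P_k)-s|\le2\eta$ for $n>n_0$. For $m\le n\le n_0$ we use that $\bar\ell_n(P_k)\to\bar\ell_n(R_j)$.

(b) Take a coupling of $\Lambda(P)$ and $\Lambda(Q)$ of cost less than $2\eta$, and divide $[0,d]$ into finitely many intervals of length at most $\eta$. Draw a pair of intervals according to this coupling. Then draw $X$ and $Y$ independently from $P$ and $Q$, conditioned on their pointwise dimensions lying in these intervals. The resulting law satisfies $\pi\le M\,P\otimes Q$ for some finite $M\geq 1$. With $\alpha=\dim_\pw(P,X)$ and $\alpha'=\dim_\pw(Q,Y)$, it also satisfies $\E(1\wedge|\alpha-\alpha'|)<4\eta$.

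Put $\xi_m=\sup_{n\ge m}|\ell_n(P,X)-\alpha|$, and take any $m$ with $\E(1\wedge\xi_m)<\eta$. For $n>j\ge m$, the ratio
\[
\frac{\pi(D_j(X)\times D_{n-j}(Y))}{P(D_j(X))\,Q(D_{n-j}(Y))}
\]
is at most $M$. It is less than $n^{-2}$ with probability at most $n^{-2}$, as one sees by summing over pairs of cubes. By \eqref{eq:R}, outside an event of probability at most $1/j$,
\[
\sup_{n\ge m}|\ell_n(R_j,Z_j)-\alpha|\le\xi_m+|\alpha-\alpha'|+\sup_{i\ge1}\frac{i\,|\ell_i(Q,Y)-\alpha'|}{i+j}+\sup_{n>j}\frac{\log_2(Mn^2)}n .
\]
The last two terms tend to zero a.s.\ as $j\to\infty$. Hence $\Omega_{m,\infty}(R_j)<11\eta$ for large $j$. Fix such a $j$. By \eqref{eq:s2}, for $n\ge3$,
\[
\limsup_k\Omega_{n,\infty}(P_k)\le\Omega_{n,\infty}(Q)+\frac{4\log_2n}n+J\sum_{i\ge n}i^{-2}.
\]
Choose $n>m$ for which the right-hand side is less than $\eta$. Since $\Omega_{m,n}(P_k)\to\Omega_{m,n}(R_j)<11\eta$, we obtain $\Omega_{m,\infty}(P_k)<12\eta$ for large $k$.
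\end{proof}

\begin{theorem}\label{th:cd}
Let $E\subset\dim_\cd(\mathcal P_\cd)$, and let $T$ be an invariant on the model $\{P\in\mathcal P_\cd:\dim_\cd(P)\in E\}$. Some estimator converges in probability to $T(P)$ throughout the model if and only if $T(P)=\varphi(\dim_\cd(P))$ for a continuous $\varphi:E\to\mathbb M$. In that case some estimator converges a.s.
\end{theorem}

\begin{theorem}\label{th:pw}
Let $E\subset\Lambda(\mathcal P_\pw)$, and let $T$ be an invariant on the model $\{P\in\mathcal P_\pw:\Lambda(P)\in E\}$. Some estimator converges in probability to $T(P)$ throughout the model if and only if $T(P)=\varphi(\Lambda(P))$ for a weakly continuous $\varphi:E\to\mathbb M$. In that case some estimator converges a.s.
\end{theorem}

\begin{proof}[Proof of Theorems \ref{th:cd} and \ref{th:pw}]
Sufficiency, with a.s.\ convergence, follows from Proposition \ref{pr:est} and Remark \ref{rem:plug}.

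For necessity, write $\vartheta$ for $\dim_\cd$ or $\Lambda$. As in Theorem \ref{th:M}, we must exclude that the model contains $P_0,Q_1,Q_2,\dots$ with $\vartheta(Q_j)\to\vartheta(P_0)$ and $\dist(T(Q_j),T(P_0))\ge\eps_0>0$. Suppose it does.

Let $\cX$ be the space of atomless distributions on $[0,1]^d$, with the weak topology. The mass of the largest atom is upper semicontinuous, so $\cX$ is a $G_\delta$ in a compact metric space and is completely metrizable. Lemma \ref{lem:smooth}, with $u(t)=1\wedge(\dist(t,T(P_0))/\eps_0)$, gives continuous functions $f_n$ on $\cX$. They converge to $u(T(P))$ at every $P\in\cX$ that belongs to the model.

Put $\eta_k=2^{-k}/25$. For even $k$, let $\cA_k$ consist of the admissible distributions equivalent to $P_0$. For odd $k$, let it consist of those equivalent to some $Q_j$ whose parameter is at distance less than $\eta_{k+1}$ from $\vartheta(P_0)$. For the two theorems respectively, define
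\begin{align*}
\Delta_{m,n}(P)&=\max_{m\le i\le n}|\bar\ell_i(P)-\dim_\cd(P_0)|,\\
\Delta_{m,n}(P)&=\Omega_{m,n}(P)+\rho_W(\Lambda_m(P),\Lambda(P_0)).
\end{align*}
In the first case \eqref{eq:star} follows from Proposition \ref{pr:meas}(a) with $\eta=\eta_k$. In the second it follows from Proposition \ref{pr:meas}(b), because every $P'\in\mathcal P_\pw$ satisfies
\[
\Delta_{m,n}(P')\le2\Omega_{m,\infty}(P')+\rho_W(\Lambda(P'),\Lambda(P_0)).
\]

Lemma \ref{lem:alt} yields $P\in\cX$ for which $f_n(P)$ does not converge and $\Delta_{m_k,m_{k+1}}(P)<2^{-k}$ for all $k$. In the first case this gives $\bar\ell_n(P)\to\dim_\cd(P_0)$. In the second it gives
\[
\sum_k\max_{m_k\le i\le m_{k+1}}|\ell_i(P,x)-\ell_{m_k}(P,x)|<\infty\qquad P\text{-a.e.}
\]
So $\ell_n(P,x)$ converges $P$-a.e., and the law of its limit is $\lim_k\Lambda_{m_k}(P)=\Lambda(P_0)$. In both cases $P$ belongs to the model, which is a contradiction.
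\end{proof}

\begin{remark}
The simulations in \cite{CCP} summarize the values $\widehat\dim_\pw(X_i)$ by their $0.9$ quantile, in place of a supremum. Theorem \ref{th:pw} supports this choice. The $0.9$ quantile of $\hat\Lambda_n$ is consistent whenever that of $\Lambda(P)$ is unique, and no standardness is needed. By contrast, the essential supremum of the pointwise dimension has no consistent estimator on $\mathcal P_\pw$. Indeed, mixtures of the uniform distributions on a segment and on a cube show that it is not a continuous function of $\Lambda(P)$.
\end{remark}

\section{Some consequences}\label{sec:cons}

\begin{corollary}\label{cor:1}
On the connected supports in $\cK$ with a given Minkowski dimension, every invariant that is estimable in the sense of Theorem \ref{th:M}(c) is constant. In particular, on those of Minkowski dimension $2$, there is no consistent estimator of the Hausdorff, packing or topological dimension, and no consistent test of whether $S$ is a smooth manifold, possibly with boundary.
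\end{corollary}

\begin{proof}
Take $E=\{(s,1)\}$ in Theorem \ref{th:M}. For $s=2$, compare a planar disc with the comb
\[
([0,1]\times\{0\})\cup(F\times[0,1]),\qquad F=\{0\}\cup\{1/\log k:k\ge3\}.
\]
For small $r$, the set $F$ is $r$-dense in $[0,1/\log(1/r)]$, so the comb has Minkowski dimension $2$. It is a countable union of segments, so its other three dimensions equal $1$. It is not a manifold.
\end{proof}

For $0<s<d$, let $C_s$ be the product of $d$ copies of the central Cantor set with contraction ratio $2^{-d/s}$. Then $\theta(C_s)=(s,\infty)$. Its natural distribution gives mass of order $r^s$ to balls of radius $r$ centred on $C_s$, so the correlation and pointwise dimensions also equal $s$. A product of Cantor sets of positive length has $\theta=(d,\infty)$.

The next result characterizes the Minkowski dimension by the fact that it can be estimated.

\begin{corollary}
Let $T:\cK\to\R$ be an invariant with $T(C_s)=s$ for $0<s<d$, and with $T(S\cup S')=T(S)$ whenever $S'$ is a translate of $S$ disjoint from it. If $T$ is estimable in the sense of Theorem \ref{th:M}(c), then $T$ is the Minkowski dimension.
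\end{corollary}

\begin{proof}
Write $T=\varphi\circ\theta$ with $\varphi$ continuous. Then $\varphi(s,\infty)=s$ for $0<s<d$, and by continuity wherever it is defined. If $(s,\beta)\in\theta(\cK)$ and $\beta<\infty$, then $1\le s\le d$, so $(s,\infty)\in\theta(\cK)$. Hence $\varphi(s,\beta)=\varphi(s,2^j\beta)\to\varphi(s,\infty)=s$.
\end{proof}

Finally we return to the problem that motivates \cite{CCP}.

\begin{corollary}\label{cor:3}
Let $d\in I\subset[0,d]$. Consider any of the following models: standard supports in $\cK$ with $\dim(S)\in I$; distributions in $\mathcal P_\cd$ with $\dim_\cd(P)\in I$; distributions in $\mathcal P_\pw$ whose pointwise dimension is a.e.\ equal to a constant in $I$. There is a consistent test of ``dimension $<d$'' against ``dimension $=d$'' if and only if $d$ is an isolated point of $I$. In that case some test makes a.s.\ only finitely many errors.
\end{corollary}

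\begin{proof}
A test is an estimator of the indicator of ``dimension $=d$''. If $d$ is isolated in $I$, this indicator is a continuous function of the parameter. Otherwise take $s_j\uparrow d$ in $I$ with $0<s_j<d$. The parameters of $C_{s_j}$, or of its natural distribution, converge to a parameter of the model with dimension $d$. This limit is attained by a product of Cantor sets of positive length, or by the uniform distribution on a cube. So the indicator is discontinuous. Now apply Theorems \ref{th:M}--\ref{th:pw}.
\end{proof}

\section{Conclusions}\label{sec:concl}

The Minkowski, correlation and pointwise dimensions exhaust the invariant information that can be consistently recovered in their respective models, apart from the number of components in the first. In the standard model the Hausdorff dimension is not merely hard to estimate: no estimator of it is consistent. Deciding whether the data are lower dimensional requires a gap below $d$ among the possible dimension values. The polynomial volume assumption of \cite{CCP} supplies such a gap, since it makes the Minkowski dimension an integer.

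Our theorems allow any restriction on the dimension parameter, but they do not cover models defined by further restrictions on shape. There, more invariants can be estimated; an example is the homology of a manifold of positive reach \cite{NSW}. Corollary \ref{cor:1}, applied to a circle and a segment, shows that such results cannot hold under standardness alone. We have not treated the case $d=1$, where the deformations used above are not available.

\end{document}
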